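# Freezing transition in purification under a fixed non-unitary evolution operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the purification of the maximally mixed state of $N$ qubits under repeated application of $T=\zeta U$. Here $U$ is a fixed Haar random unitary and $\zeta$ is a product of single-qubit non-unitary fields of fixed nonzero strength. Wang, Altman and Garratt calculated the second Rényi entropy at times much shorter than an exponentially large scale $t_*$. We determine every Rényi entropy of fixed positive index, to leading order in $N$, at all times $t\ge t_*$. The entropies follow the random energy model, and the von Neumann entropy ceases to be extensive at the sharply defined time $t_c=t_*\sqrt{2\ln t_*}$. At $t=\beta t_c$ with fixed $\beta>1$, the spectrum of the state converges to the Poisson–Dirichlet distribution of parameter $1/\beta$. This fixes the purification time, including its prefactor. The proofs use no replicas, and apply to every $\zeta$ satisfying two conditions on its singular values.

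## I. Introduction

A quantum system remembers its initial state for as long as many directions in Hilbert space survive the evolution. Under powers of one generic non-unitary operator, a single direction eventually wins. How it wins depends on the leading eigenvalues and also, since the operator is not normal, on the geometry of their eigenvectors.

Wang, Altman and Garratt [1] posed this problem for $T=\zeta U$ in dimension $D=2^N$. Using replicas they obtained the averaged second Rényi entropy
$$\mathbb E S_2(t)\approx\ln D-\ln(1+Dt/t_*^2),\qquad t\ll t_*,$$
and concluded that purification takes a time at least $t_*$. Their expansion does not reach beyond $t_*$. For later times they assumed independent eigenvalue moduli and used numerical evidence that singular values follow eigenvalues. This led them to predict a gap of order $1/(t_*\sqrt{\ln t_*})$ and an eventual $1/t$ decay of the entropy.

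In this work we solve the large-$N$ problem for $t\ge t_*$. Eigenvalues just outside the spectral ring act as the states of Derrida's random energy model [2], with time as the inverse temperature. Purification is the freezing transition of that model, and the frozen state has the Poisson–Dirichlet weights found there by Ruelle [3]. The main task is to control the eigenvectors. Their condition numbers are exponentially large, but we show that these concentrate for the relevant eigenvalues.

When the unitary is redrawn at each step, purification is well understood [4] and occurs on the scale $t_*^2$ [1]. Fixed local transfer matrices were studied numerically in Ref. [5]. The closest rigorous work that we know is by Seleznova and Dörnemann [6], who found the growth of integer moments of the Frobenius norm of powers of an $n\times n$ Ginibre matrix. The scale $\sqrt{n\ln n}$ appears there as the point where these moments stop concentrating. That work does not determine entropies or the law of the normalized singular values.

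We build on the invariant-subspace formula of Dedieu and Shub [7], and on Schur function expansions of characteristic polynomials as in Ref. [8]. The mean eigenvalue density of $\zeta U$ is known [9], as is the Gumbel law for the Ginibre spectral radius [10]. Earlier results on condition numbers include Refs. [11].

Section II states the results, and Sec. III derives them from three spectral propositions. These are proved in Secs. IV and V. Section VI discusses consequences. The appendices contain the Haar averages and two estimates needed for Rényi indices above one.

## II. Models and time scales

Let $\zeta$ be a positive definite $D\times D$ matrix, normalized by $\operatorname{Tr}\zeta^2=D$. Put $N=\log_2D$ and $T=\zeta U$, with $U$ Haar distributed. The state and its entropies are
$$\Psi(t)=\frac{T^tT^{\dagger t}}{\operatorname{Tr}T^tT^{\dagger t}},\qquad S_n(t)=\frac{\ln\operatorname{Tr}\Psi(t)^n}{1-n},$$
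with $S_1$ the von Neumann entropy. Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. Define
$$t_*=\frac{D}{\|\zeta^2-1\|_2},\qquad x_c=\sqrt{2\ln t_*},\qquad t_c=x_ct_*,\qquad \epsilon=\frac{t_*\|\zeta\|^2}{D}.$$
This $t_*$ is the scale of Ref. [1]. We assume throughout that, for fixed $C_0,c_0>0$,
$$t_*^2\le C_0D,\qquad \epsilon\le e^{-c_0N}.\tag{H}$$
Since $1/t_*\le\epsilon$, this gives $\ln t_*\asymp N$. Also $t_*/D\le\epsilon$.

For the qubit model $\zeta\propto\bigotimes_je^{hZ_j}$,
$$D/t_*^2=(1+\tanh^22h)^N-1,\qquad \epsilon^2\sim(1+e^{-8|h|})^{-N}.$$
Thus (H) holds for every fixed $h\ne0$. All limits below are $N\to\infty$.

**Theorem 1.** Assume (H). Let $t\ge t_*$ and $t/t_c\to\beta\in[0,\infty)$, and fix $n>0$. Then, in probability and in mean,
$$\frac{S_n(t)}{\ln t_*}\longrightarrow
\begin{cases}
1-n\beta^2,&\beta\le\min(1,1/n),\\[2pt]
\dfrac{n(1-\beta)^2}{n-1},&1/n<\beta<1,\\[6pt]
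\dfrac{(1-n\beta)^2}{1-n},&1<\beta<1/n,\\[6pt]
0,&\beta\ge\max(1,1/n).
\end{cases}$$
If $0<\beta<1$ and $n<1$, then, with an error tending to zero in probability,
$$S_n(t)=\ln\frac{t_*^2}{t}-\frac{nt^2}{2t_*^2}-\frac{1+n}{1-n}\ln n+o(1).\tag{1}$$

Let $u_0>u_1>\cdots$ be a Poisson process of intensity $e^{-u}du$. For $\beta>1$, the weights $P_i=e^{\beta u_i}/\sum_je^{\beta u_j}$ have the Poisson–Dirichlet law $\mathrm{PD}(1/\beta,0)$. Order the eigenvalues of $T$ by $|\lambda_0|\ge|\lambda_1|\ge\cdots$.

**Theorem 2.** Assume (H), and let $t/t_c\to\beta\in(1,\infty)$.

1. The ordered spectrum of $\Psi(t)$ converges in law, in $\ell^1$, to $(P_i)$.
2. For fixed $n>1/\beta$, $S_n(t)$ converges in law and in expectation to the Rényi entropy of $(P_i)$. In particular, with $\psi$ the digamma function,
$$\mathbb E\operatorname{Tr}\Psi(t)^2\to1-\frac1\beta,\qquad \mathbb ES_1(t)\to\psi(1)-\psi\Big(1-\frac1\beta\Big).\tag{2}$$
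3. For fixed $\alpha\ge0$, the singular value of $T^t$ with index $\alpha$ is $(1+o(1))\sqrt{D/t_c}\,|\lambda_\alpha|^t$ in probability.

If instead $t/t_c\to\infty$, then $\mathbb ES_n(t)\to0$ for every fixed $n>0$.

Define the purification time $t_P(\varepsilon)$ as the first time after which $\mathbb ES_1$ stays at most $\varepsilon$. Applying Theorem 2 along subsequences gives, for fixed $\varepsilon>0$,
$$t_P(\varepsilon)\sim\beta_\varepsilon\,t_*\sqrt{2\ln t_*},\qquad \psi(1)-\psi(1-1/\beta_\varepsilon)=\varepsilon.$$

The positive constants $C,c$ may change from line to line. They depend only on $C_0,c_0$ and on parameters declared fixed.

## III. Purification

### A. From eigenvalues to singular values

The spectrum of $T$ is almost surely simple, because the discriminant is a nonzero analytic function of $U$. Let $r_\alpha,l_\alpha$ be unit right and left eigenvectors, and set
$$O_\alpha=|l_\alpha^\dagger r_\alpha|^{-2},\qquad o_\alpha=\frac{t_*O_\alpha}{D},\qquad x_\alpha=t_*\ln|\lambda_\alpha|^2,\qquad s=\frac t{t_*}.$$
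We call $x_\alpha$ the *level* of $\lambda_\alpha$. An *edge eigenvalue* is one with $x_\alpha\ge-N^2$. For suitable phases $\phi_\alpha$,
$$M:=\sqrt{t_*/D}\;T^t=\sum_\alpha e^{i\phi_\alpha}\sqrt{a_\alpha}\;r_\alpha l_\alpha^\dagger,\qquad a_\alpha=o_\alpha e^{sx_\alpha}.$$
Write $M_J$ for the sum restricted to a set $J$. Put $Z_n(X)=\operatorname{Tr}(XX^\dagger)^n$ and $Z_n=Z_n(M)$, so that $\operatorname{Tr}\Psi^n=Z_n/Z_1^n$.

We need three spectral statements.

**Proposition 3.** With probability $1-O(e^{-N^2})$ the following hold.

(a) All levels are at most $2N$.

(b) Each disc of radius $N^7/t_*$ centered on the unit circle contains at most $N^C$ eigenvalues.

(c) Let $J,J'$ be sets of edge eigenvalues within $N^6/t_*$ of points $\xi,\xi'$ of the unit circle. The orthogonal projections onto the spans of their right eigenvectors satisfy
$$\|\Pi_J\Pi_{J'}\|\le g(\xi,\xi'):=\min\Big(1,\frac{N^C}{t_*|\xi-\xi'|}\Big).$$
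The same holds for left eigenvectors.

Put $g_{\alpha\gamma}=g(\lambda_\alpha/|\lambda_\alpha|,\lambda_\gamma/|\lambda_\gamma|)$. Let $\mathcal N(I)$ be the number of levels in $I$.

**Proposition 4.** (a) For $0\le b\le N$, $\;\mathbb E\sum_{\rm edge}e^{bx_\alpha}\le N^Ct_*e^{b^2/2}$.

There is a deterministic measure $\nu$ whose density on $[N^{1/4},2N]$ is uniformly $(1+o(1))\,t_*e^{-x^2/2}/(\sqrt{2\pi}\,x)$. Its tail $\bar\nu(a)=\nu(a,\infty)$ satisfies $\bar\nu(a)\sim t_*e^{-a^2/2}/(\sqrt{2\pi}\,a^2)$ for $N^{1/4}\le a\le N$. For such $a$ and fixed $k$ the following hold.

(b) If $I\subset(a,\infty)$ is a union of a bounded number of intervals, the $k$th factorial moment of $\mathcal N(I)$ is $\nu(I)^k+O(e^{-cN}\bar\nu(a)^k)$.

(c) Summing over distinct eigenvalues of level above $a$,
$$\mathbb E\sum_{\alpha_1,\dots,\alpha_k}\prod_{i=2}^kg_{\alpha_1\alpha_i}\le N^Ct_*e^{-ka^2/2}.$$

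**Proposition 5.** (a) $\mathbb E\sum_\alpha|\lambda_\alpha|^2O_\alpha\le D^3$.

For bounded $\varphi\ge0$, the following hold up to an additive error $e^{-N^3}\sup\varphi$.

(b) If $\varphi$ is supported in $[-N^2,2N]$, then $\mathbb E\sum\varphi(x_\alpha)o_\alpha\le N^C\,\mathbb E\sum\varphi(x_\alpha)$.

(c) If $\varphi$ is supported in $[N^{1/4},2N]$, then $y_\alpha=x_\alpha o_\alpha$ satisfies
$$\mathbb E\sum\varphi(x_\alpha)\big(|y_\alpha-1|+|\ln y_\alpha|\big)\le N^{-c}\,\mathbb E\sum\varphi(x_\alpha).$$

In the rest of this section we work on the event $\mathcal E$ on which Proposition 3 holds and $\sum|\lambda_\alpha|^2O_\alpha\le D^4$. It has probability $1-O(1/D)$. On $\mathcal E$, for $t\ge t_*$, the eigenvalues outside the edge contribute at most $e^{-N^2/3}$ to $M$ in trace norm.

The matrix $M_J$ is the product of a matrix of right eigenvectors, a diagonal matrix, and a matrix of left eigenvectors. Its singular values are therefore controlled by the two Gram matrices. Proposition 3 gives $\sum_\gamma g_{\alpha\gamma}\le N^C$ over the edge. Hence, for any set $J$ of edge eigenvalues,
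$$Z_n(M_J)\le N^C\sum_Ja_\alpha^n.\tag{3}$$
Propositions 4(a) and 5(b) give, for $0\le b\le N$,
$$\mathbb E\Big[1_{\mathcal E}\sum_{\rm edge}(1+o_\alpha)e^{bx_\alpha}\Big]\le N^Ct_*e^{b^2/2}.\tag{4}$$

Given a threshold $a$, let $\kappa_\alpha=\sum_{\gamma\ne\alpha,\,x_\gamma>a}g_{\alpha\gamma}$. Call an eigenvalue above $a$ *crowded* if $\kappa_\alpha>1/N$. By Proposition 4(c), the expected number of crowded eigenvalues is at most $N^Ct_*e^{-a^2}$. If $J$ consists of uncrowded eigenvalues above $a$, its Gram matrices are within $1/N$ of the identity. Therefore
$$\text{the nonzero squared singular values of }M_J\text{ are }(1+O(1/N))\,a_\alpha,\quad\alpha\in J.\tag{5}$$

The functional $Z_n$ is subadditive for $n\le1/2$, and $Z_n^{1/2n}$ is a norm for $n\ge1/2$. We may thus discard any summand whose $Z_n$ is relatively small.

### B. Purification before freezing

**Lemma 6.** Suppose $0<n\le1$ and $0<n\beta<1$, and put $b=ns$. Then $Z_n/\bar Z\to1$ in probability, where $\bar Z=t_*e^{b^2/2}b^{-n-1}$.

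*Proof.* Fix $0<\eta\le0.1$ with $(1+\eta)n\beta<1$. Let $a=(1-\eta)b$ and $I=(a,(1+\eta)b)$. Note that $b\asymp\sqrt N$.

We have $o_\alpha^n\le1+o_\alpha$. Apply (4) with exponent $(1-\eta)b$ below $I$ and with exponent $(1+\eta)b$ above $I$. By (3), the edge eigenvalues with level outside $I$ have mean $Z_n$ at most $N^Ct_*e^{(1-\eta^2)b^2/2}=o(\bar Z)$.

For $x\in I$, the tail $\bar\nu(x)$ is exponentially large. Proposition 4(b) with $k=1,2$ then gives $\mathbb E|\mathcal N(x,\infty)-\bar\nu(x)|\le e^{-cN}\bar\nu(x)$. Integrating by parts, in $L^1$,
$$\sum_{x_\alpha\in I}x_\alpha^{-n}e^{bx_\alpha}=\int_Ix^{-n}e^{bx}\,d\nu+o(\bar Z)=(1+o(1))\bar Z.$$
Since $|y^n-1|\le|y-1|$, Proposition 5(c) gives
$$\mathbb E\sum_{x_\alpha\in I}\big|a_\alpha^n-x_\alpha^{-n}e^{bx_\alpha}\big|=o(\bar Z).$$
The crowded eigenvalues in $I$ contribute at most $N^Ct_*e^{-a^2+(1+\eta)b^2}\le N^Ct_*e^{0.3b^2}$ to the mean of $\sum e^{bx_\alpha}$. Their total weight $\sum a_\alpha^n$ is therefore $o(\bar Z)$.

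Their Gram matrices are also bounded. If some $\kappa_\alpha\ge k$, the sum in Proposition 4(c) is at least one, and for large fixed $k$ this has probability $o(1)$. So the crowded part of $M$ has $Z_n=o(\bar Z)$.

Let $J$ be the set of uncrowded eigenvalues with level in $I$. We have shown that, in probability,
$$Z_n(M-M_J)=o(\bar Z),\qquad\sum_Ja_\alpha^n=(1+o(1))\bar Z.\tag{6}$$
Equation (5) completes the proof. ∎

Applying Lemma 6 with indices $n$ and $1$ gives (1). Indices above one require two further estimates, proved in Appendix B under the hypotheses of Theorem 1.

**Lemma 7.** For fixed $n>1$, $\;Z_n\le t_*^{1+n^2\beta^2+o(1)}$ with probability tending to one.

**Lemma 8.** For fixed $n\ge1$ and $\beta<\xi<1$, $\;Z_n\ge t_*^{1-\xi^2+2n\beta\xi-o(1)}$ with probability tending to one.

*Proof of Theorem 1.* Let $\Phi(b)=1+b^2$ for $b\le1$, and $\Phi(b)=2b$ for $b\ge1$. We claim that, in probability,
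$$\ln Z_n/\ln t_*\to\Phi(n\beta).\tag{7}$$

The upper bound $1+n^2\beta^2$ follows from (3) and (4) for $n\le1$, and from Lemma 7 for $n>1$. If $n\beta>1$, use $Z_n\le Z_{1/\beta}^{\,n\beta}$.

For the lower bound there are four cases.

- If $n\le1$ and $0<n\beta<1$, use Lemma 6.
- If $\beta<1$ and $n\ge1$, let $\xi\to\min(n\beta,1)$ in Lemma 8.
- If $\beta\ge1$ and $n\beta\ge1$, take $n''<n'<1/\beta$. Then $\|M\|^{2(n'-n'')}\ge Z_{n'}/Z_{n''}$. Letting $n',n''\to1/\beta$ in Lemma 6 gives $\|M\|^2\ge t_*^{2\beta-o(1)}$. Now use $Z_n\ge\|M\|^{2n}$.
- If $\beta=0$ and $n<1$, use the log-convexity of $Z_n$ in $n$ and the results for $Z_1$ and $Z_2$.

For $n\ne1$, Eq. (7) gives $S_n/\ln t_*\to[\Phi(n\beta)-n\Phi(\beta)]/(1-n)$, which is the stated function. The case $n=1$ follows because $S_n$ is monotone in $n$ and the limit is continuous in $n$. Convergence in mean follows from $S_n\le\ln D\le C\ln t_*$. ∎

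### C. Purification after freezing

*Proof of Theorem 2.* Define $b_N$ by $\bar\nu(b_N)=1$. Then $b_N\le x_c$ and $b_N=x_c-O(\ln N/x_c)$. Put $\hat u_\alpha=x_c(x_\alpha-b_N)$.

Uniformly for $|u|\le\ln N$ we have $\bar\nu(b_N+u/x_c)\sim e^{-u}$. By Proposition 4(b), the count in any finite union of intervals has the factorial moments of the Poisson process $(u_i)$ in the limit. Hence $(\hat u_\alpha)$ converges to that process.

Chebyshev's inequality with the central moment of order $2k$, computed from Proposition 4(b), also gives
$$\mathbb P(\hat u_0<-K)\le C_k(e^{-kK}+e^{-cN}),\qquad0\le K\le\ln N.\tag{8}$$
Restrict to the event $\hat u_0\ge-\eta\ln N$, $x_0\le2x_c$, with $\eta>0$ small and fixed. Its complement has probability $o(1/N)$. On it, Proposition 5(c) bounds the mean of $|\ln y_0|$ by $CN^{\eta-c}\to0$. In particular, $|\ln y_0|\le c'N$ outside probability $o(1/N)$, for any fixed $c'>0$.

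*Reduction to the leading eigenvalues.* Allow $\beta=\infty$ for now. Fix $n\in(1/\beta,1)$, so that $ns\ge x_c$, and let $J=\{\alpha:x_\alpha>0.9x_c\}$. Outside probability $N^Ct_*^{-0.62}$, no element of $J$ is crowded. Apply (3) and (4), with $b=0.9x_c$, to the other edge eigenvalues. This gives
$$\mathbb E[1_{\mathcal E}Z_n(M-M_J)]\le N^Ce^{0.9nsx_c+0.095x_c^2}\le N^Ce^{0.995nsx_c}.$$
We have $x_0\ge0.999x_c$ and $o_0\ge e^{-c'N}/x_0$. So there is an event $\mathcal E'$, of probability $1-o(1/N)$, on which all these restrictions hold and
$$Z_n(M-M_J)=o(a_0^n).\tag{9}$$

*Convergence in law.* Let $\beta<\infty$ and rescale:
$$\hat a_\alpha=x_ce^{-sb_N}a_\alpha=\frac{x_c}{x_\alpha}\,y_\alpha\,e^{(t/t_c)\hat u_\alpha}.$$
On $\mathcal E'$, Propositions 4(b) and 5(c) bound the mean of $\sum(1+y_\alpha)$ over $\alpha\in J$ with $j\le\hat u_\alpha<j+1$. The bound is $Ce^{-j}$ for $j<0$ and $Ce^{-j/2}$ for $j\ge0$. Since $n\beta>1$, the points with $\hat u_\alpha<-K$ contribute at most $Ce^{-cK}$ to the mean of $\sum_J\hat a_\alpha^n$. For the points with $\hat u_\alpha\ge-K$, both $y_\alpha$ and $x_c/x_\alpha$ tend to one in probability.

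Hence the ordered sequence $(\hat a_\alpha)$ converges in law, in $\ell^n$, to $(e^{\beta u_i})$. By (5), (9) and Weyl's inequalities, so do the rescaled squared singular values of $M$. This proves parts 1 and 3. It also proves convergence in law in part 2, because every Rényi entropy of index at least $n$ is continuous on nonzero nonnegative sequences in $\ell^n$.

*Convergence of expectations.* The complement of $\mathcal E'$ contributes $o(1)$, since the entropies are $O(N)$. On $\mathcal E'$, every entropy of index at least $n$ is bounded by
$$S_n\le\frac{\ln\Sigma(t)}{1-n}+o(1),\qquad\Sigma(t)=\sum_J(a_\alpha/a_0)^n.\tag{10}$$
Moreover,
$$0\le\ln\Sigma\le\ln^+\sum_J\hat a_\alpha^n+C\big(1+(\hat u_0)_-+|\ln y_0|\big).$$
The bounds on the unit intervals show that a small positive power of $\sum_J\hat a_\alpha^n$ has bounded mean. With (8) and the bound on $|\ln y_0|$, this makes $\ln\Sigma$ uniformly integrable, which proves part 2. A size-biased weight of $\mathrm{PD}(1/\beta,0)$ has the law $\mathrm{Beta}(1-1/\beta,1/\beta)$ [12], and this gives (2).

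Finally let $t/t_c\to\infty$. The function $\Sigma(t)$ is nonincreasing. Comparing with the time $\beta_0t_c$ in (10) gives, for $\beta_0>1/n$,
$$\limsup\mathbb ES_n(t)\le\frac1{1-n}\,\mathbb E\ln\sum_ie^{n\beta_0(u_i-u_0)}.$$
The right side tends to zero as $\beta_0\to\infty$, by dominated convergence. This covers all $n\in(0,1)$, and larger $n$ follow by monotonicity. ∎

## IV. Radial eigenvalue statistics

### A. Sums over invariant subspaces

The matrix $\zeta U$ is unitarily conjugate to $U\zeta$, and its adjoint has the law of $U\zeta$. We therefore take $T=U\zeta$ from now on. Statements proved for right eigenvectors then hold for left ones too.

Fix $k$ and let $d=D-k$. Take $V$ Haar distributed, and write $V^\dagger\zeta^2V=R^\dagger R$ with $R$ upper triangular. With independent Haar matrices $Q_1\in U(k)$ and $Q_2\in U(d)$, define
$$\tilde T=\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix}\begin{pmatrix}R_1&R_{12}\\0&R_2\end{pmatrix}=\begin{pmatrix}A&F\\0&B\end{pmatrix}.$$
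Let $1/z_1,\dots,1/z_k$ be the eigenvalues of $A$. For $G\ge0$ invariant under simultaneous unitary conjugation, the Dedieu–Shub formula [7] takes the form
$$\mathbb E\sum_{\substack{W:\,TW=W\\ \dim W=k}}G(T,W)=\mathbb E\Big[G(\tilde T,\mathbb C^k)\prod_{i=1}^k|\det(1-z_iB)|^2\Big].\tag{11}$$

To verify it, consider the manifold of pairs $(U,W)$ with $U\zeta W=W$. Its fiber over $W$ is a coset of $U(k)\times U(d)$, and the uniform law on fibers gives $\tilde T$. A tangent vector $(XU,\dot W)$ satisfies $X_{21}=\dot W-B\dot WA^{-1}$. The Jacobian of $\dot W\mapsto X_{21}$ is the product in (11). The area formula now gives (11). The constant is one because the volume of $U(D)$ is the product of the volumes of $U(k)\times U(d)$ and of the Grassmannian.

Set
$$H=R_2^\dagger R_2,\qquad \mathsf Y=t_*(R_1^\dagger R_1-1),\qquad \mathcal W=\mathbb E_{Q_2}\prod_i|\det(1-z_iB)|^2.$$
Appendix A estimates $\mathcal W$ uniformly in $V$. For $k=1$ it equals
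$$\mathcal K_H(|z|^2),\qquad\mathcal K_H(u)=\sum_m\bar e_m(H)u^m,\qquad\bar e_m(H)=e_m(H)\Big/\binom dm,$$
where $e_m$ is the elementary symmetric polynomial. We write $\mathcal K=\mathcal K_{\zeta^2}$.

### B. Geometry of the edge

*Proof of Propositions 3 and 4(a).* For $k=1$ the level is $x=t_*\ln(1+\mathsf Y/t_*)\le\mathsf Y$, and $\mathcal W\le2t_*$ when $x\ge1$. Equations (11) and (A1) give
$$\mathbb E\sum_{x_\alpha\ge1}e^{bx_\alpha}\le4t_*e^{b^2/2},\qquad0\le b\le2N.$$
Taking $b=2N$ proves Proposition 3(a). Proposition 4(a) follows once we have Proposition 3(b), which bounds the number of edge eigenvalues by $N^Ct_*$.

For 3(b), put $L=N^7$. Let $P(z)=\det(1-zT)$ and $P_1(z)=\sum_{m\le Lt_*}h_m(T)z^m$, where $h_m$ is the complete symmetric polynomial. By (A7), (A8) and (A1),
$$\mathbb E|e_m(T)|^2=\bar e_m(\zeta^2)\le1,\qquad\mathbb E|h_m(T)|^2\le2e^{L^2/2}\quad(m\le Lt_*).$$
Outside probability $O(e^{-N^2})$, every one of these coefficients is at most $e^{N^2}$ times its root mean square.

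The polynomial $PP_1-1$ contains only powers above $Lt_*$. On $|z|=e^{-L/t_*}$ it is therefore at most $CD^2e^{2N^2+L^2/4-L^2}<1/2$, so $|P|\ge e^{-L^2}$ there. By (A4), $|P|\le e^{CL^2}$ on $|z|\le1+10L/t_*$. Jensen's formula now gives at most $CL^2$ zeros within $5L/t_*$ of any point of the first circle. This proves 3(b).

For 3(c), apply (11) to subspaces spanned by $k\le N^C$ edge eigenvectors. Lemma 9(a) bounds the weight by $e^{N^{C_1}}$. By (A2), with probability $1-O(e^{-N^2})$ every such subspace has
$$\|A^\dagger A-1\|\le N^{C_2}/t_*.\tag{12}$$
Let $\sigma_i$ be the singular values of $A$, and let $\omega(u)=u-1-\ln u\ge0$. Since $\prod\sigma_i=\prod|\lambda_i|$,
$$\|A\|_2^2-\sum|\lambda_i|^2\le\sum\omega(\sigma_i^2)\le k\|A^\dagger A-1\|^2.$$
So the Schur form of $A$ is diagonal up to $N^C/t_*$. For a unit vector $v$ in the span associated with $J$, it follows that $\|Tv-\xi v\|\le N^C/t_*$. The same holds for $v'$ and $J'$. Applying (12) to $J\cup J'$ gives $(Tv)^\dagger Tv'=v^\dagger v'+O(N^C/t_*)$. Hence $|1-\bar\xi\xi'|\,|v^\dagger v'|\le N^C/t_*$. ∎

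### C. Eigenvalues outside the ring

*Proof of Proposition 4(b,c).* Define $\nu(dx)=\mathcal K(e^{-x/t_*})e^{-x^2/2}dx/\sqrt{2\pi}$ for $x\ge1$. Its asymptotics follow from (A6).

In (11), use the polar decomposition of $R_1$ and diagonalize the Haar factor. We may then take
$$A=\operatorname{diag}(e^{i\theta_j})\,(1+\mathsf Y/t_*)^{1/2}.$$
The angles are independent of $\mathsf Y$. Their density with respect to uniform angles is $|\mathcal V(e^{i\theta})|^2/k!$, where $\mathcal V$ is the Vandermonde determinant. The factor $k!$ cancels when we count ordered tuples.

By (A2) and Lemma 9(b), the event $\|\mathsf Y\|>N^2$ contributes $O(e^{-N^3})$, and we discard it. Gershgorin's theorem then labels the eigenvalues so that $|\lambda_j-e^{i\theta_j}|\le CN^2/t_*$.

Suppose all $k$ levels exceed $a$. Then $|1-z_i\bar z_j|\ge1/t_*$, and Lemma 9(b) gives
$$\mathcal W\,|\mathcal V(e^{i\theta})|^2\le N^Ct_*^k.$$
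Also $\operatorname{Tr}\mathsf Y\ge\sum x_j>ka$, which has probability at most $2e^{-ka^2/2}$. Each factor $g$ has angular integral at most $N^C/t_*$, so this proves (c). It also shows that configurations with two angles closer than $t_*^{-1/4}$ contribute $O(e^{-cN}\bar\nu(a)^k)$.

For the remaining angles, perturbation theory gives $x_j=\mathsf Y_{jj}+O(N^4t_*^{-3/4})$. Lemma 9(c) gives
$$\mathcal W\,|\mathcal V(e^{i\theta})|^2=(1+O(e^{-cN}))\prod_j\mathcal K(e^{-x_j/t_*}).$$

Represent the first $k$ columns of $V$ as $\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$, where $\Gamma$ has independent standard complex Gaussian columns $\gamma_j$. Outside probability $Ce^{-cN^4}$ we have $\|\Gamma^\dagger\Gamma/D-1\|\le N^2/\sqrt D$. Thus $x_j=X_j+O(e^{-cN})$, where
$$X_j=(t_*/D)\,\gamma_j^\dagger(\zeta^2-1)\gamma_j.$$
The $X_j$ are independent, with mean zero and variance one. Their cumulants of order $m\ge3$ are at most $(m-1)!\,\epsilon^{m-2}$ in modulus.

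Under this cumulant bound, the Cramér–Statulevičius theorem [13] states that $\mathbb P(X_j>x)$ is the standard Gaussian tail times $1+O(\epsilon(1+x)^3)$, for $0\le x\le c\epsilon^{-1/3}$. The function $1_I(x)\mathcal K(e^{-x/t_*})$ has total variation $O(t_*)$. Shifting its argument by $O(e^{-cN})$ and integrating by parts therefore gives $\nu(I)+O(e^{-cN}\bar\nu(a))$ for each $j$. This proves (b). ∎

## V. Eigenvector statistics

We now prove Proposition 5. Take $k=1$ in (11), and write $z=1/\lambda$ and $\Delta=\det(1-zB)$. Given $V$ and $Q_1$, let $\hat{\mathbb E}$ denote the average over $Q_2$ with the normalized weight $|\Delta|^2/\mathcal K_H(|z|^2)$.

### A. Mean condition numbers

The left eigenvector of $\tilde T$ is the row $(1,F(\lambda-B)^{-1})$. Hence
$$O=1+|z|^2\|F(1-zB)^{-1}\|^2.$$
Lemma 9(d) gives
$$\hat{\mathbb E}\|F(1-zB)^{-1}\|^2\le\|F\|^2\,\frac{\sum_m(m+1)\bar e_m(H)|z|^{2m}}{\mathcal K_H(|z|^2)}.\tag{13}$$
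The ratio is at most $D$, and $|\lambda|^2+\|F\|^2\le\|\zeta\|^2\le D$. This proves (a).

With $v$ the first column of $V$,
$$|\lambda|^2\|F\|^2=\|(\zeta^2-1)v\|^2-(|\lambda|^2-1)^2.$$
Apply (A1) to $\pm(t_*^2/D\epsilon)(\zeta^2-1)^2$. Outside probability $2e^{1-\epsilon^{-1/2}}$, it shows that $(t_*^2/D)\|(\zeta^2-1)v\|^2$ is within $\sqrt\epsilon$ of one. For levels in $[-N^2,2N]$ we thus have
$$\|F\|^2=(1+O(e^{-cN}))\,D/t_*^2.\tag{14}$$
By Lemma 9(a), the exceptional event contributes less than the additive error allowed in Proposition 5. By (A4), the ratio in (13) is at most $N^Ct_*$ at these levels. This proves (b).

### B. Concentration

Let $N^{1/4}\le x\le2N$ and $\hat F=F/\|F\|$, and put
$$Y=(1-|z|^2)\,\|\hat F(1-zB)^{-1}\|^2.$$
By (14), $y=xo=(1+O(e^{-cN}))Y+xt_*/D$. Equations (13), (A3) and (A6) give
$$\hat{\mathbb E}\,Y\le1+C/x^2.\tag{15}$$
It remains to bound $Y$ from below.

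Transpose $B$ and write $B^{\mathsf T}=\mathsf R\mathsf Q$, with $\mathsf Q$ Haar. Start from $v_1=\hat F^{\mathsf T}$. Set $w_j=\mathsf Qv_j$, and obtain $v_{j+1}$ by orthonormalizing $\mathsf Rw_j$ against $v_1,\dots,v_j$. Each $w_j$ is conditionally uniform in the complement of its predecessors, so $(w_j)$ is a Haar frame.

In the basis $(v_j)$ the matrix $B^{\mathsf T}$ is upper Hessenberg. Let $\Pi_j$ project onto the first $j$ basis vectors, and put $\Delta_j=\det(1-zB^{\mathsf T}\Pi_j^\perp)$. Let $\mathsf G_j$ be the Gram matrix of $v_1,\mathsf Rw_1,\dots,\mathsf Rw_{j-1}$, and put $b_j=\sqrt{\det\mathsf G_j}$. This is the product of the first $j-1$ subdiagonal entries. Cramer's rule gives
$$Y=\sum_{j\ge1}(1-|z|^2)|z|^{2j-2}\rho_j^2,\qquad\rho_j=b_j|\Delta_j/\Delta|.\tag{16}$$

The map $w_i\mapsto e^{\mathrm i\min(i,j)\phi}w_i$ preserves the law of the frame. It replaces $\mathsf Q$ by $\mathsf Q(e^{\mathrm i\phi}\Pi_j+\Pi_j^\perp)$. This leaves $\Delta_j$ unchanged, and the average of $\Delta$ over $\phi$ is $\Delta_j$. Thus, for the unweighted average,
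$$\mathbb E|\Delta-\Delta_j|^2=\mathbb E|\Delta|^2-\mathbb E|\Delta_j|^2.\tag{17}$$

Take $j\le t_*$ and put $\eta=j/t_*+\epsilon$. Given $w_1,\dots,w_j$, the trailing block is a fixed matrix times a Haar unitary. The conditional mean of $|\Delta_j|^2$ is therefore $\mathcal K_{H_j}(|z|^2)$ for a matrix $H_j$ of size $d-j$. The ordered eigenvalues of $H_j$ are bounded by those of $H$, and
$$\delta_j:=\operatorname{Tr}H-\operatorname{Tr}H_j\le\sum_{i\le j}\|\mathsf Rw_i\|^2+\operatorname{Tr}\Pi_j\mathsf R\mathsf R^\dagger.$$
Maclaurin's inequality gives $\mathcal K_{H_j}\le2t_*/x$. Use (A5) for $m\le d/2$ and (A3) for larger $m$. This gives
$$\mathcal K_H-\mathcal K_{H_j}\le C(\delta_j/D)(t_*/x)^2+1.\tag{18}$$

The entries of $\mathsf G_j-1$ outside its first row and column have mean square at most $C/t_*^2$. Those in the first row and column have mean square at most $C\epsilon/t_*$. Hence
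$$\mathbb E\|\mathsf G_j-1\|_2^2+\mathbb E|\operatorname{Tr}(\mathsf G_j-1)|^2\le C\eta.$$
The event $\|\mathsf G_j-1\|_2\le1/2$ therefore fails with probability at most $C\eta$, and $\mathbb E(1-b_j)_+^2\le C\eta$. On this event,
$$\Pi_j\le2\Big(v_1v_1^\dagger+\sum_{i<j}\mathsf Rw_iw_i^\dagger\mathsf R^\dagger\Big).$$
The mean of $\delta_j$ restricted to it is at most $2j+2\|H\|+2j\operatorname{Tr}H^2/d\le C\eta D/t_*$.

Equations (17) and (18) now give $\mathbb E|\Delta-\Delta_j|^2\le C\eta\,t_*/x$. Since $(1-\rho_j)_+|\Delta|\le|\Delta-\Delta_j|+(1-b_j)_+|\Delta_j|$, we obtain
$$\hat{\mathbb E}(1-\rho_j)_+^2\le C(j/t_*+\epsilon).\tag{19}$$

The weights in (16) are geometric, with mean of order $t_*/x$. So (19) gives $\hat{\mathbb E}(1-Y)_+\le Cx^{-1/2}$. With (15), this gives $\hat{\mathbb E}|y-1|\le CN^{-1/8}$.

By (19) and Markov's inequality, outside weighted probability $CN^{-3}$ at least half of the indices $j\le t_*/N^3$ have $\rho_j\ge1/2$. In that case $y\ge N^{-3}$. We always have $y\ge1/D$, so
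$$\hat{\mathbb E}|\ln y|\le CN^{-1/8}\ln N+CN^{-2}.$$
This proves (c). ∎

## VI. Discussion

The theorems locate the loss of memory of initial conditions. Two independent Haar random initial states evolve into vectors proportional to $\sum_\alpha\sqrt{p_\alpha}\,\gamma_\alpha|\alpha\rangle$. Here $p_\alpha$ and $|\alpha\rangle$ are the eigenvalues and eigenvectors of $\Psi(t)$, and the $\gamma_\alpha$ are independent Gaussians. For $t\ge t_*$ and $\beta<1$ the purity vanishes, so the normalized states remain asymptotically orthogonal. For $1<\beta<\infty$ their overlap has a random limit determined by $(P_i)$. Its modulus tends to one when $t/t_c\to\infty$.

The results also test the late-time predictions of Ref. [1]. The gap $\Delta_\rho=\ln|\lambda_0/\lambda_1|$ satisfies $2t_c\Delta_\rho\to u_0-u_1$, a standard exponential variable. This confirms the predicted scale and distribution. With this gap, the two-level estimate of Ref. [1] reads $\mathbb ES_1\approx t_c/t$. Equation (2) instead behaves as $\pi^2/(6\beta)$ at large $\beta$. The power law is thus correct, but its coefficient is larger by $\pi^2/6$.

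We have not rederived the regime $t\ll t_*$. We have also not found the order-one corrections at $t\asymp t_*$, or the structure of the critical window around $t_c$. It would be interesting to know whether the same freezing occurs for the local transfer matrices of Ref. [5].

## Appendix A: Haar averages

### 1. Exponential moments

Let $Q$ be a Haar $d\times m$ isometry, and let $X$ be Hermitian with $\|X\|\le d/2$. Then
$$\mathbb Ee^{\operatorname{Tr}Q^\dagger XQ}\le\det(1-X/d)^{-m}\le\exp\Big[m\frac{\operatorname{Tr}X}d+m\Big(\frac12+\frac{\|X\|}d\Big)\frac{\operatorname{Tr}X^2}{d^2}\Big].\tag{A1}$$
Indeed, take $Q$ to be the polar factor of a Gaussian matrix $\Gamma$. Then $\mathbb E[\Gamma\Gamma^\dagger|Q]=d\,QQ^\dagger$, and Jensen's inequality gives the first bound.

Now choose $X=\pm at_*(\zeta^2-1)$. For $k,a\le N^C$, Chernoff's bound and a $1/4$-net of the unit sphere give
$$\mathbb P(\operatorname{Tr}\mathsf Y\ge ka)\le2e^{-ka^2/2},\qquad\mathbb P(\|\mathsf Y\|\ge2a)\le4\cdot9^{2k}e^{-a^2/2}.\tag{A2}$$

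### 2. Symmetric polynomials

Let $0\le k\le N^C$. The matrix $0\oplus H$ is obtained from $V^\dagger\zeta^2V$ by subtracting a positive semidefinite matrix of rank $k$. Its ordered eigenvalues are thus bounded by those of $\zeta^2$, with total deficit at most $k\|\zeta\|^2$. By (H),
$$\bar h:=\frac{\operatorname{Tr}H}d=1+O\Big(\frac{e^{-cN}}{t_*}\Big),\qquad\frac{\|H-\bar h\|_2^2}{d^2}=\frac{1+O(e^{-cN})}{t_*^2}.$$

Let $p_i$ be the eigenvalues of $H/\operatorname{Tr}H$. Then $m!\,e_m(p)$ is the probability that $m$ independent samples from $p$ are distinct. The union bound and Maclaurin's inequality give
$$\bar h^m(1-Cm^2/t_*^2)\le\bar e_m(H)\le\bar h^m.\tag{A3}$$

For $N\le L\le N^C$ we also have
$$\bar e_m(H)\le e^{-mL/4t_*}\qquad(m\ge Lt_*).\tag{A4}$$
To see this, take $m=\lceil Lt_*\rceil$ and use
$$m!\,e_m(p)\le m!\,m^{-m}\prod_i(1+mp_i)\le C\sqrt m\,e^{-m^2\sum p_i^2/2}.$$
Here the cubic term is $O(L^3\epsilon)$. Dividing by $\prod_{j<m}(1-j/d)\sim e^{-m^2/2d}$ gives $\bar e_m\le C\sqrt m\,e^{-m^2/2t_*^2}$. Larger $m$ follow because $\bar e_m^{1/m}$ is nonincreasing.

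If $0\le h_i'\le h_i$ and $\sum(h_i-h_i')=\delta$, changing one variable at a time gives
$$0\le e_m(h)-e_m(h')\le\delta\,e_{m-1}(h).\tag{A5}$$
Summing (A3) gives, for $N^{1/4}\le x\le N^C$,
$$\mathcal K_H(e^{-x/t_*})=\frac{t_*}x\big(1+O(x^{-2})\big).\tag{A6}$$

By Newton's inequalities and the sampling interpretation,
$$1-m\epsilon/t_*\le\bar e_{m+1}(\zeta^2)/\bar e_m(\zeta^2)\le1.$$
Abel summation therefore gives $|\mathcal K(u)|\le2/|1-u|$ for $|u|\le1$. Together with (A5), the same ratio bound gives $\bar e_m(H)=\bar e_{m+j}(\zeta^2)+O(e^{-cN})$ for fixed $j,k$ and $m\le N^2t_*$.

### 3. Characteristic polynomials

We use standard facts about Schur functions $s_\mu$ [14]. Schur orthogonality gives
$$\mathbb E\Big|\sum_\mu c_\mu s_\mu(Q_2R_2)\Big|^2=\sum_\mu|c_\mu|^2w_\mu,\qquad w_\mu=\frac{s_\mu(H)}{s_\mu(1^d)},\tag{A7}$$
where $\mu$ has at most $d$ rows. Let $\mathcal M_j$ be the leading $j\times j$ minor of $Q^\dagger HQ$, with $Q$ Haar, and let $\mu'$ be the conjugate partition. Averaging the highest-weight matrix element gives
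$$w_{\mu'}=\mathbb E\prod_a\mathcal M_{\mu_a}.\tag{A8}$$

**Lemma 9.** The following hold uniformly in $V$. Write $|z_i|^2=e^{-x_i/t_*}$.

(a) If $k\le N^C$ and all $x_i\ge-N^2$, then $\mathcal W\le e^{N^{C'}}$.

(b) If $k$ is fixed and all $x_i\ge1$, then $\mathcal W\le C\prod_{i,j}|1-z_i\bar z_j|^{-1}$.

(c) If in addition $N^{1/4}\le x_i\le N^2$ and $|z_i-z_j|\ge t_*^{-1/4}/2$ for $i\ne j$, then
$$\mathcal W\,|\mathcal V(z)|^2=(1+O(e^{-cN}))\prod_i\mathcal K(|z_i|^2).$$

(d) For any row vector $F$ independent of $Q_2$,
$$\mathbb E\|F\operatorname{adj}(1-zB)\|^2\le\|F\|^2\sum_m(m+1)\bar e_m(H)|z|^{2m}.$$

*Proof.* The dual Cauchy identity and (A7) give
$$\mathcal W=\sum_\mu|s_\mu(z)|^2w_{\mu'},$$
summed over partitions with at most $k$ rows and $\mu_1\le d$. Put $\ell_a=\mu_a+k-a$.

(a) Pieri's rule gives $s_{\mu'}(H)\le\prod_ae_{\mu_a}(H)$. The hook-content formula gives
$$s_{\mu'}(1^d)=\prod_{a<b}(\ell_a-\ell_b)\prod_a\frac{(d+a-1)!}{(d+a-1-\mu_a)!\,\ell_a!}\ge D^{-k^2}\prod_a\binom d{\mu_a}.$$
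Also $|s_\mu(z)|^2\le D^{k^2}\max_i|z_i|^{2|\mu|}$. Hence $\mathcal W\le D^{2k^2}\mathcal K_H(e^{N^2/t_*})^k$, and (A3) and (A4) apply.

(b) Let $Q_j$ denote here the first $j$ columns of $Q$, and put $\mathsf H=Q_j^\dagger HQ_j$. We have $\mathcal M_j\le e^{\operatorname{Tr}\mathsf H-j}$. By (A1), every fixed moment of this exponential is at most $\exp(Cje^{-cN}/t_*)$. Hölder's inequality in (A8) gives $w_{\mu'}\le\exp(C|\mu|e^{-cN}/t_*)$. Cauchy's identity now gives (b).

(c) The Poincaré inequality on $U(d)$ states that $\operatorname{Var}f\le(C/d)\,\mathbb E|\nabla f|^2$ in the Frobenius metric. Here
$$|\nabla\mathcal M_j|\le2\|\operatorname{adj}\mathsf H\|\,\|HQ_j\|_2\le2e^{\operatorname{Tr}\mathsf H-j+1}\|HQ_j\|_2.$$
Also $\mathbb E\|HQ_j\|_2^4\le2j^2(\operatorname{Tr}H^2/d)^2$. So $\operatorname{Var}\mathcal M_j\le Cj/t_*^2\le e^{-cN}$ for $j\le N^2t_*$.

The minors have bounded moments and $\mathbb E\mathcal M_j=\bar e_j(H)$. Thus, for $\mu_1\le N^2t_*$,
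$$w_{\mu'}=\prod_a\bar e_{\ell_a}(\zeta^2)+O(e^{-cN}).$$
Larger $\mu_1$ contribute $O(e^{-N^2})$, by the bound in (b). Insert $s_\mu(z)=\det(z_i^{\ell_a})/\mathcal V(z)$ and apply the Cauchy–Binet formula to the main term and to the error. This yields
$$\mathcal W\,|\mathcal V(z)|^2=\det\big[\mathcal K(z_i\bar z_j)\big]+O(e^{-cN}t_*^k).$$
The diagonal entries are at least $t_*/(2N^2)$, and the others are $O(t_*^{1/4})$. This proves (c).

(d) Define $\nabla G$ by $dG=\operatorname{Tr}(\nabla G\,dB)$. Then $\operatorname{adj}(1-zB)=\sum_m(-z)^m\nabla e_{m+1}(B)$, and terms of different degree are orthogonal.

Let $\mathbf e_j$ be the standard basis vectors. The number $F\nabla e_{m+1}(B)Q_2\mathbf e_j$ is the derivative at $\tau=0$ of $e_{m+1}(Q_2(R_2+\tau\mathbf e_jF))$. By Schur orthogonality, its mean square is
$$\big\|\partial_\tau\wedge^{m+1}(R_2+\tau\mathbf e_jF)\big\|_2^2\Big/\binom d{m+1}.$$
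After summing over $j$, we may take $R_2$ diagonal. Expanding the minors then gives
$$\frac{d-m}{\binom d{m+1}}\sum_{|S|=m}\prod_{i\in S}h_i\sum_{l\notin S}|F_l|^2\le(m+1)\,\bar e_m(H)\|F\|^2,$$
where $h_i$ are the eigenvalues of $H$. ∎

## Appendix B: Rényi indices above one

First moments of condition numbers do not suffice when $n>1$. We use a rank-one perturbation instead. For a polynomial $G$ and $q\ge1$, Cauchy's formula gives
$$\big|\partial_\tau G(X+\tau X')|_{\tau=0}\big|^q\le\omega^{-q}\int_0^{2\pi}|G(X+\omega e^{i\phi}X')|^q\,\frac{d\phi}{2\pi}.\tag{B1}$$

### 1. Proof of Lemma 7

Fix a small $\delta>0$ and put $\omega^2=Dt_*^{-1-\delta}\ge\|\zeta\|^2$. With $u,v$ independent uniform unit vectors, let $T'=U(\zeta+\omega uv^\dagger)$.

The square $\zeta^2$ changes by a matrix of rank at most two and norm at most $3\omega^2$. Given $u,v$, the spectrum of $T'$ is therefore that of another model satisfying (H), with constants depending on $\delta$. Its normalization changes by a factor $1+O(t_*^{-1-\delta})$, and its $t_*$ by a factor $1+O(t_*^{-\delta})$. Propositions 3 and 4(a) apply to it.

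For a polynomial $f$, the derivative of $\operatorname{Tr}f$ along this perturbation is $v^\dagger f'(T)Uu$. Its mean square over $u,v$ is $\|f'(T)\|_2^2/D^2$. By (B1) and Jensen's inequality,
$$\mathbb E\|f'(T)\|_2^{2n}\le(Dt_*^{1+\delta})^n\,\mathbb E|\operatorname{Tr}f(T')|^{2n}.\tag{B2}$$

We next localize in angle. Let $m=\lfloor t_*/N^5\rfloor$, $p=\lceil N^2\rceil$ and $K=4pm+1$. Put
$$\chi(\lambda)=c_\chi\Big(\frac1{2m+1}\sum_{|j|\le m}\lambda^j\Big)^{2p},$$
with $c_\chi$ chosen so that the constant coefficient is $1/K$. The coefficients of the power are nonnegative and sum to one, and the constant one is the largest. So $c_\chi\le1$. With $\xi_j=e^{2\pi ij/K}$, the polynomials
$$f_j(\lambda)=\frac{\lambda^{t+1}}{t+1}\,\chi(\lambda/\xi_j),\qquad1\le j\le K,$$
satisfy $\sum_jf_j'(\lambda)=\lambda^t$.

At levels $|x|\le2N^2$ we have $|\chi|\le C$. At these levels, the bracket defining $\chi$ is at most $C/N$ in modulus if $|\lambda-1|\ge N^6/t_*$. Let $J_j$ be the set of edge eigenvalues within $N^6/t_*$ of $\xi_j$. On the event of Proposition 3, both $f_j$ and $f_j'/\lambda$ are $O(e^{-N^2/4})$ at every eigenvalue outside $J_j$. For eigenvalues outside the edge, this holds because $f_j$ contains only powers above $2t_*/3$.

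Each $J_j$ has at most $N^C$ elements, and each eigenvalue lies in at most $N^C$ of these sets. Applying this and Proposition 4(a) to $T'$ gives
$$\sum_j\mathbb E|\operatorname{Tr}f_j(T')|^{2n}\le t_*^{-2n}\,t_*^{1+n^2\beta^2+o(1)}.\tag{B3}$$
The exceptional event, of probability $O(e^{-N^2})$, is negligible here by Cauchy–Schwarz and Proposition 4(a).

On $\mathcal E$ we have $M=\sum_jM_j+O(e^{-N^2/5})$ in trace norm, where $M_j$ is the spectral part of $\sqrt{t_*/D}\,f_j'(T)$ belonging to $J_j$. The ranges of $M_j$ and $M_j^\dagger$ lie in the right and left spans of $J_j$. By Proposition 3(c), the block Gram matrices of these spans have norm at most $N^C$. Hence
$$Z_n\Big(\sum_jM_j\Big)\le N^C\sum_jZ_n(M_j)\le N^C\sum_j\|M_j\|_2^{2n}.$$
Equations (B2) and (B3) give $\mathbb E[1_{\mathcal E}Z_n]\le t_*^{1+n^2\beta^2+n\delta+o(1)}$. Since $\delta$ is arbitrary, Markov's inequality proves the lemma. ∎

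### 2. Proof of Lemma 8

Let $t'=\lfloor\xi t_c\rfloor$ and $s'=t'/t_*$. We first show that the rows $\lambda_\alpha^{-t}r_\alpha^\dagger T^t$ usually change little between $t$ and $t'$. Use the notation of Sec. V, with a level satisfying $|x-s'|\le N^{1/4}$. We claim that, with weighted probability $1-o(1)$,
$$\big\|r^\dagger(\lambda^{-t'}\tilde T^{t'}-\lambda^{-t}\tilde T^t)\big\|^2\le e^{-c\sqrt N}D/t_*.\tag{B4}$$
By the block form of $\tilde T$, this row equals $(0,F\nabla S)$, where
$$S(B)=\sum_{t<m\le t'}\frac{z^m}m\operatorname{Tr}B^m.$$

Let $B'=Q_2(R_2+\omega u\hat F)$, where $u$ is any unit vector and $\omega^2$ is either $0$ or $D/(Nt_*)$. The corresponding matrix $H'$ satisfies
$$\|H'\|\le\frac{4D}{Nt_*},\qquad\frac{\operatorname{Tr}H'}d=1+O\Big(\frac1{Nt_*}\Big),\qquad\|H'-1\|_2\sim\frac d{t_*}.$$

Suppose a partition $\mu$ has at most $m=O(\sqrt N\,t_*)$ boxes outside its first column. In (A8), apply Hölder's inequality with exponent $3$ to the first minor and $3/2$ to the product of the others. Bound the latter by Hadamard's inequality, as a product of at most $m$ diagonal entries. A further use of Hölder's inequality and (A1) gives
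$$w_\mu(H')\le C\exp\big(|\mu|/t_*+0.8\,m^2/t_*^2\big).\tag{B5}$$

Split $S$ into pieces $S^{(j)}$ containing the terms with $jt_*<m\le(j+1)t_*$, where $1\le j\le1.1x$. By the Murnaghan–Nakayama rule, every Schur function in $\Delta S^{(j)}$ has at most $(j+1)t_*$ boxes outside its first column. The factor $e^{|\mu|/t_*}$ in (B5) is absorbed by replacing $x$ with $x-1$.

In the inner product for which Schur functions are orthonormal, the power sums of degree $m$ behave as independent complex Gaussians of variance $m$ [14]. Since $\Delta=\exp(-\sum_mz^m\operatorname{Tr}B^m/m)$, the squared norm of $\Delta S^{(j)}$ is
$$\frac{\sigma^2+\sigma^4}{1-|z|^2},\qquad\sigma^2=\sum_{m\text{ in piece }j}\frac{|z|^{2m}}m\le2|z|^{2jt_*}.$$
Equations (A7) and (B5) therefore give
$$\mathbb E|(\Delta S^{(j)})(B')|^2\le Ct_*e^{0.8(j+1)^2-j(x-1)}\le Ct_*e^{-jx/10}.$$
Summing over $j$ gives $\mathbb E|(\Delta S)(B')|^2\le Ct_*e^{-x/10}$.

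With $\omega=0$, this yields $\hat{\mathbb E}|S|^2\le e^{-c\sqrt N}$. With $\omega^2=D/(Nt_*)$, apply (B1) and average over uniform $u$. This yields
$$\hat{\mathbb E}\big[\|\hat F\nabla(\Delta S)\|^2/|\Delta|^2\big]\le t_*e^{-c\sqrt N}.$$
By (15), $\hat{\mathbb E}[\|\hat F\nabla\Delta\|^2/|\Delta|^2]\le Ct_*$. The identity $\Delta\nabla S=\nabla(\Delta S)-S\nabla\Delta$, Markov's inequality and (14) now prove (B4).

Apply (6) at time $t'$ with index one. The resulting set $J$ has total weight
$$\sum_Ja_\alpha(t')\sim\bar Z=t_*^{1+\xi^2+o(1)}.$$
The Gram matrices of $J$ are within $1/N$ of the identity. Hence
$$\|r_\alpha^\dagger M_J(t')\|^2\ge\frac{a_\alpha(t')}2\quad(\alpha\in J),\qquad\sum_J\|r_\alpha^\dagger(M-M_J)(t')\|^2=o(\bar Z).$$
With probability tending to one, we can remove a subset of weight $o(\bar Z)$ so that every remaining $\alpha$ has the following properties:

- $\|r_\alpha^\dagger M(t')\|^2\ge a_\alpha(t')/4$, by the last display;
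- $|x_\alpha-s'|\le N^{1/4}$, by (4) with $b=s'\pm N^{1/4}$;
- $1/2\le y_\alpha\le2$, by Proposition 5(c);
- Eq. (B4) holds, by (11) and Markov's inequality.

Each remaining weight is $t_*^{2\xi^2+o(1)}$, so at least $t_*^{1-\xi^2-o(1)}$ eigenvalues remain. For each of them, $\|\lambda_\alpha^{-t'}r_\alpha^\dagger T^{t'}\|^2\ge O_\alpha/4\ge cD/(t_*\sqrt N)$. Equation (B4) transfers this bound to time $t$, giving
$$\|r_\alpha^\dagger M(t)\|^2\ge t_*^{2\beta\xi-o(1)}.$$
Finally, for $n\ge1$, Jensen's inequality and the Gram bound give
$$\sum_J\|r_\alpha^\dagger M\|^{2n}\le\sum_Jr_\alpha^\dagger(MM^\dagger)^nr_\alpha\le2Z_n.$$
This proves the lemma. ∎

## References

[1] Y.-C. Wang, E. Altman and S. J. Garratt, *Stability of quantum chaos against weak non-unitarity*, arXiv:2512.02934.

[2] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[3] D. Ruelle, Commun. Math. Phys. **108**, 225 (1987).

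[4] V. B. Bulchandani, S. L. Sondhi and J. T. Chalker, arXiv:2312.09216; A. De Luca, C. Liu, A. Nahum and T. Zhou, arXiv:2312.17744.

[5] Y.-C. Wang, S. J. Garratt and E. Altman, *Entanglement transitions in translation-invariant tensor networks*, arXiv:2605.04026.

[6] M. Seleznova and N. Dörnemann, *Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces*, arXiv:2611.41087.

[7] J.-P. Dedieu and M. Shub, Astérisque **287**, 1 (2003).

[8] Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. **273**, 561 (2007).

[9] Y. Wei and Y. V. Fyodorov, J. Phys. A **41**, 502001 (2008); E. Bogomolny, J. Phys. A **43**, 335102 (2010).

[10] B. Rider, J. Phys. A **36**, 3401 (2003).

[11] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998); S. Belinschi, M. A. Nowak, R. Speicher and W. Tarnowski, arXiv:1608.04923; G. Dubach, A. Fares and L. Thomas, arXiv:2606.16609.

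[12] J. Pitman and M. Yor, Ann. Probab. **25**, 855 (1997).

[13] L. Saulis and V. A. Statulevičius, *Limit Theorems for Large Deviations* (Kluwer, 1991), Lemma 2.3.

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).
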